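# A short proof of the oracle property of SCAD-penalized modal regression for nonlinear models with a diverging number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the consistency and oracle property stated by Lv, Zhu and Yu (2014) for SCAD-penalized modal regression with a fixed bandwidth and $p_n^3/n\to0$. The rate, sparsity and asymptotic normality all follow from one inequality for the score. We use their regularity conditions, with constants uniform in $n$, and a leverage condition that holds whenever the entries of the regression gradient have bounded fourth moments. That condition is missing from their list, and two examples show that their theorems fail if it is simply omitted.

*Keywords:* Modal regression; Nonlinear models; SCAD; Oracle property; Diverging dimension

## 1. Introduction

Modal regression fits a model by maximizing a kernel estimate of the residual density at zero. Large residuals contribute little to this criterion, so the fit resists outliers. The method was developed for nonparametric models by Yao, Lindsay and Li (2012) and for linear models by Yao and Li (2014). Lv, Zhu and Yu (2014), henceforth LZY, applied it to

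$$y_i=g(x_i;\beta_n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $g$ is known and the dimension $p_n$ of $\beta_n$ may grow with $n$. They selected variables with the SCAD penalty of Fan and Li (2001) and stated an oracle property under $p_n^3/n\to0$.

Their argument follows Fan and Peng (2004), with separate expansions for the rate, for sparsity and for the limit law. The delicate point is the quadratic remainder in the last expansion, which LZY leave unestimated. Their conditions allow the Hessian of $g$ to have norm of order $p_n$. A bound that uses only the size $\sqrt{p_n/n}$ of the estimation error therefore has order $p_n^2/n$, which is $o(n^{-1/2})$ only if $p_n^4/n\to0$. Fan and Peng assume $p_n^5/n\to0$ for general likelihoods.

Several other approaches are available. Loh (2017) treats robust linear regression through restricted strong convexity and a primal–dual witness. Gauss and Nagler (2026) cover general penalized estimating equations using matrix concentration and chaining. Kuchibhotla (2018) obtains expansions from a fixed point theorem, with a worst-case remainder of the kind just described. Closest to our argument are Huber (1973) and Mammen (1989), who compare a robust estimator with its linearization under leverage conditions in the linear model, and Spokoiny (2026), who measures remainders in an auxiliary norm controlled by a trace, for losses whose random part is linear in the parameter.

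This paper makes two contributions. The first is a proof that needs one Taylor expansion, second-moment bounds and Lyapunov's theorem. We bound the quadratic remainder at $u$ by $C\|u\|(u^TBu)^{1/2}$, where the matrix $B$ depends only on the design. The estimate $u^TBu\le\|u\|^2\operatorname{tr}B$ gives the rate and sparsity. At the linearized estimator, $u^TBu$ has conditional mean at most $C\operatorname{tr}B/n$. This is smaller by a factor $p_n$, and it gives normality under $p_n^3/n\to0$.

The second contribution is a correction to the hypotheses. With $z_i$ the gradient of $g(x_i;\cdot)$ at the true parameter, we assume, besides the conditions of LZY read uniformly in $n$, that

$$\frac{p_n}{n^2}\sum_{i=1}^n\|z_i\|^4\xrightarrow{p}0.\tag{1.2}$$

If the entries of $z_i$ have bounded fourth moments, (1.2) follows from $p_n^3/n\to0$. LZY state no such condition, and their theorems are false without some additional restriction.

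Section 2 defines the estimator and states the results. Section 3 gives the counterexamples, and Section 4 concludes. The conditions and proofs are in the Appendix, which does not depend on Section 3.

## 2. Methodology and asymptotic properties

### 2.1. The penalized modal estimator

The design $X=(x_1,\dots,x_n)$ may be fixed or random and may change with $n$. Given $X$, the errors are independent, and the law of $\varepsilon_i$ depends only on $x_i$. Let $\phi$ be the standard normal density and $\phi_h(t)=h^{-1}\phi(t/h)$. The criterion is

$$Q_n(\beta_n)=\sum_{i=1}^n\phi_h\big(y_i-g(x_i;\beta_n)\big)-n\sum_{j=1}^{p_n}P_{\lambda_n}(|\beta_{nj}|).\tag{2.1}$$

As in LZY, the penalty is always SCAD: $P_\lambda(0)=0$ and, for a fixed $a>2$,

$$P_\lambda'(t)=\min\Big\{\lambda,\frac{(a\lambda-t)_+}{a-1}\Big\},\qquad t>0.$$

Thus $P_\lambda$ has slope $\lambda$ on $(0,\lambda]$, is constant on $[a\lambda,\infty)$, and takes values in $[0,a\lambda^2]$.

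### 2.2. Asymptotic properties

Let $\beta_n^*$ be the true parameter, $\mathcal A$ its support and $s_n=|\mathcal A|$. A subscript $\mathcal A$ selects a subvector or principal submatrix. We write $g'$ and $g''$ for the gradient and Hessian in the parameter, so that $z_i=g'(x_i;\beta_n^*)$. Conditions (C4)–(C8), which keep the numbering of LZY, are stated in the Appendix.

**Theorem 1.** *Assume (C4)–(C8), (1.2) and $p_n^3/n\to0$. Then, with probability tending to one, $Q_n$ has a local maximizer $\hat\beta_n$, which can be chosen so that*

$$\|\hat\beta_n-\beta_n^*\|=O_p\big(\sqrt{p_n/n}\big).\tag{2.2}$$

For the limit law, put $F(x,h)=\mathrm E[\phi_h''(\varepsilon)\mid x]$, $G(x,h)=\mathrm E[\phi_h'(\varepsilon)^2\mid x]$ and

$$\Xi=-\frac1n\sum_{i=1}^nF(x_i,h)z_iz_i^T,\qquad \Omega=\frac1n\sum_{i=1}^nG(x_i,h)z_iz_i^T.$$

Since $s_n$ may diverge, we state normality for contrasts of fixed dimension $q$, following Fan and Peng (2004).

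**Theorem 2 (Oracle property).** *Assume the hypotheses of Theorem 1 and $\sqrt{n/p_n}\,\lambda_n\to\infty$. Every sequence of local maximizers satisfying (2.2) has the following properties.*

*(a) Sparsity: $\hat\beta_{n\mathcal A^c}=0$ with probability tending to one.*

*(b) Asymptotic normality: in Euclidean norm,*

$$\sqrt n\,\Xi_{\mathcal A}(\hat\beta_{n\mathcal A}-\beta^*_{n\mathcal A})=-\frac1{\sqrt n}\sum_{i=1}^n\phi_h'(\varepsilon_i)z_{i\mathcal A}+o_p(1).\tag{2.3}$$

*If $D_n$ are $q\times s_n$ matrices, possibly depending on $X$, with $\|D_n\|=O_p(1)$ and $D_n\Omega_{\mathcal A}D_n^T\xrightarrow{p}V$ for a constant matrix $V$, then*

$$\sqrt n\,D_n\Xi_{\mathcal A}(\hat\beta_{n\mathcal A}-\beta^*_{n\mathcal A})\xrightarrow{d}N(0,V).\tag{2.4}$$

**Remark 1.** Formula (2.6) of LZY also contains terms $\boldsymbol b_n$ and $\Sigma_{\lambda_n}$, formed from derivatives of the penalty at the nonzero coefficients. By (C8), both vanish for large $n$. Their formula is therefore (2.4) with $D_n=I$ when $s_n$ is fixed and $\Omega_{\mathcal A}$ converges.

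The matrices in (2.4) may be replaced by any population versions $\bar\Xi,\bar\Omega$ with $\|\Xi-\bar\Xi\|+\|\Omega-\bar\Omega\|=o_p(1)$. To see this, apply the theorem to $D_n\bar\Xi_{\mathcal A}\Xi_{\mathcal A}^{-1}=D_n+o_p(1)$.

To obtain just one local maximizer with the oracle property, it is enough to control the leverage of the active coordinates.

**Corollary 1.** *In the hypotheses of Theorem 2, replace (1.2) by $s_nn^{-2}\sum_i\|z_{i\mathcal A}\|^4\xrightarrow{p}0$. Then some sequence of local maximizers satisfies (2.2), (a) and (b).*

**Remark 2.** If $s_n$ is fixed and the $z_{i\mathcal A}$ are i.i.d. from a fixed law with finite second moments, then $\max_i\|z_{i\mathcal A}\|^2=o_p(n)$. The leverage condition of Corollary 1 then holds automatically, so no extra moment assumption is needed in this case.

## 3. Counterexamples without the leverage condition

In both examples, $g(x;\beta)=x^T\beta$, $\beta_n^*=(1,\dots,1)^T$, $h=1$, $\lambda_n=n^{-1/4}$, $p=p_n\to\infty$ and $p^3/n\to0$. The errors are i.i.d., have mean zero and are independent of the design. All the conditions listed by LZY hold. We write $\hat u=\hat\beta_n-\beta_n^*$, and $e_j$ for the coordinate vectors. A consistent local maximizer lies where the penalty is constant, with probability tending to one, and so solves the unpenalized score equations.

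**Example 1 (the rate fails).** Take $x_i=\sqrt n\,e_i$ for $i\le p$ and $x_i=0$ otherwise, so that $n^{-1}\sum_i x_ix_i^T=I$. Let the errors have the Student $t_2$ density $f$. Then $\mathrm E\phi'(\varepsilon)=0$ and $F=-\int\phi'f'<0$. The score equations give $\sqrt n\,\hat u_j=\varepsilon_j$. Hence $(n/p)\|\hat u\|^2=p^{-1}\sum_{j\le p}\varepsilon_j^2\to\infty$ in probability, and no local maximizer satisfies (2.2).

**Example 2 (normality fails for i.i.d. data).** The mechanism is the bias under asymmetric errors discussed by Huber (1973). Let $k=\lceil\sqrt p\,\rceil$. Independently for each $i$, let $x_i=\sqrt{n/k}\,e_j$ with probability $k/n$ for each $j\le p$, and let $x_i=0$ otherwise. By Chernoff's bound, the group sizes $n_j$ satisfy $\max_j|n_j/k-1|\xrightarrow{p}0$. Thus $\|n^{-1}\sum_i x_ix_i^T-I\|\xrightarrow{p}0$.

Put $\psi(t)=t\phi(t)$. The functions $1,t,\psi,\psi\psi'$ are linearly independent on $[-1/4,1/4]$. A small perturbation of the uniform density on this interval therefore gives a law $\nu$ with $\int t\,d\nu=\int\psi\,d\nu=0\ne\int\psi\psi'\,d\nu$. Draw $\varepsilon$ from $\nu$ with probability $\theta$, and set $\varepsilon=0$ otherwise. Then $\gamma=\mathrm E\psi'=-F>0$ and, for a small fixed $\theta>0$,

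$$b=-\frac{\mathrm E[\psi\psi']}{\gamma^2}+\frac{\mathrm E\psi^2\,\mathrm E\psi''}{2\gamma^3}\ne0,$$

because the first term has exact order $\theta$ and the second is $O(\theta^2)$.

For $N$ such errors, every root of $\sum_i\psi(\varepsilon_i-t)=0$ lies in $[-1/4,1/4]$. Since $\psi'>0$ on $[-1/2,1/2]$, there is exactly one root $T_N$, and $|T_N|\le C|\overline\psi|$, where a bar denotes an average over the errors. Thus $\mathrm ET_N^4=O(N^{-2})$. Taylor's formula gives

$$\gamma T_N=\overline\psi-T_N(\overline{\psi'}-\gamma)+\tfrac12T_N^2\overline{\psi''}+O(|T_N|^3).$$

Hence $T_N-\overline\psi/\gamma$ has $L^2$ norm $O(N^{-1})$. Substituting this on the right yields $\mathrm ET_N=b/N+O(N^{-3/2})$.

Given $X$, the variables $\sqrt{n/k}\,\hat u_j$ that solve the score equations are independent, with the laws of $T_{n_j}$. So (2.2) holds. However, $\sqrt{n/p}\sum_j\hat u_j$ has conditional variance $O_p(1)$ and conditional mean $(b+o_p(1))\sqrt{p/k}$, which diverges. Thus (2.4) fails for $D_n=p^{-1/2}(1,\dots,1)\Xi^{-1}$.

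## 4. Conclusions

Under the regularity conditions of LZY, read uniformly in $n$, and the leverage condition (1.2), one score inequality gives the oracle property of the SCAD-penalized modal estimator throughout the range $p_n^3/n\to0$. The result covers every $\sqrt{n/p_n}$-consistent local maximizer and allows the number of nonzero coefficients to diverge. Condition (1.2) cannot be deleted, although we do not claim that it is the weakest possible.

## Appendix: Proofs

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. The positive constants $c$ and $C$ do not depend on $n$, and $C$ may change between occurrences. We drop the subscript $n$ from $p_n$, $\lambda_n$ and $\beta_n$, and put $\delta=\sqrt{p/n}$.

**(C4)** The bandwidth $h$ is fixed, and $\Xi\succeq cI$ with probability tending to one.

**(C5)** $\mathrm E[\phi_h'(\varepsilon_i)\mid x_i]=0$.

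**(C6)** On a ball about $\beta^*$ whose radius divided by $\delta$ tends to infinity, $g(x;\cdot)$ is twice differentiable, with

$$\|g''(x;\beta)-g''(x;\tilde\beta)\|\le M(x)\|\beta-\tilde\beta\|,\qquad |g''_{jk}(x;\beta)|\le N_{jk}(x),$$

where $\mathrm EM(x_i)^2\le C$ and $\mathrm EN_{jk}(x_i)^2\le C$ for all $i,j,k$.

**(C7)** $\|n^{-1}\sum_iz_iz_i^T\|\le C$ with probability tending to one.

**(C8)** $\lambda/\mu\to0$, where $\mu=\min_{j\in\mathcal A}|\beta_j^*|$.

**Remark 3.** Conditions (C1)–(C3) of LZY concern the penalty and need not be assumed for SCAD. LZY require $F$ to be negative and the Gram matrix to have a finite positive definite limit. When these requirements hold uniformly, they imply the matrix bounds in (C4) and (C7), which are all we use. LZY model (C6)–(C7) on conditions (F)–(G) of Fan and Peng (2004), and (F) includes a fourth-moment bound on the entries of the score. Its counterpart here, $\mathrm Ez_{ij}^4\le C$, gives $\mathrm E\|z_i\|^4\le Cp^2$ and hence (1.2) when $p^3/n\to0$.

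Write $\mathbb E_n$ for the average over $i$, suppressing that index, and $\mathrm E_X$ for expectation given $X$. We work on the events in (C4) and (C7), which depend only on $X$. Conditional moment bounds give $O_p$ bounds by Markov's inequality.

Put $\psi=-\phi_h'$, so that $\psi,\psi',\psi''$ are bounded, and let $\Delta=g(x;\beta^*+u)-g(x;\beta^*)$. The gradient of the unpenalized part of $Q_n/n$ at $\beta^*+u$ is

$$S(u)=\mathbb E_n\big[\psi(\varepsilon-\Delta)g'(x;\beta^*+u)\big]=\xi-\Xi u+R(u),\qquad \xi=\mathbb E_n[\psi(\varepsilon)z],\tag{A.1}$$

and this equation defines $R$. By (C7), $\|\Xi\|,\|\Omega\|\le C$. By (C5), $\xi$ has conditional mean zero and covariance $\Omega/n$, so $\|\xi\|=O_p(\delta)$.

With $H=g''(x;\beta^*)$, define

$$B=\mathbb E_n\big[H^2+\|z\|^2zz^T+M^2I\big],\qquad \|u\|_B=(u^TBu)^{1/2},\qquad \kappa^2=\operatorname{tr}B.$$

Then $\|u\|_B\le\kappa\|u\|$. By (C6) and (1.2),

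$$\kappa^2\delta^2=\frac pn\,\mathbb E_n\big[\|H\|_F^2+pM^2+\|z\|^4\big]=O_p(p^3/n)+o_p(1)=o_p(1).\tag{A.2}$$

Choose numbers $\rho=\rho_n$ with $\rho/\delta\to\infty$ so slowly that $(1+\kappa)\rho=o_p(1)$ and (C6) applies on the ball of radius $\rho$.

**Lemma A.1.** *Under the hypotheses of Theorem 1, there is a random matrix $W$ with $\|W\|=O_p(\kappa/\sqrt n)$ such that, with probability tending to one,*

$$\|R(u)\|\le C\|u\|\big(\|W\|+\|u\|_B\big)\qquad\text{for all }\|u\|\le\rho.\tag{A.3}$$

*In particular, $\|R(u)\|\le o_p(1)\|u\|$ uniformly on this ball.*

**Proof of Lemma A.1.** Take $W=\mathbb E_n[\psi(\varepsilon)H-\psi'(\varepsilon)zz^T]+\Xi$. Given $X$, this is an average of independent centered matrices, so

$$\mathrm E_X\|W\|_F^2\le Cn^{-1}\mathbb E_n\big[\|H\|_F^2+\|z\|^4\big]\le C\kappa^2/n.$$

We may assume $(1+\kappa)\rho\le1$, so that $\|u\|\le1$ and $\|u\|_B\le1$. For each observation put

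$$w=g'(x;\beta^*+u)-z,\qquad m=\|Hu\|+\|z\|\,|z^Tu|+M\|u\|.$$

Then $\mathbb E_nm^2\le3\|u\|_B^2$. Integrating along the segment from $\beta^*$ to $\beta^*+u$ and using (C6), we get

$$\|w-Hu\|\le M\|u\|^2\le m\|u\|,\qquad \|w\|\le m,\qquad |\Delta-z^Tu|\le m\|u\|.\tag{A.4}$$

Since $\psi'$ and $\psi''$ are bounded, $r=\psi(\varepsilon-\Delta)-\psi(\varepsilon)+\psi'(\varepsilon)z^Tu$ satisfies

$$|r|\le C|\Delta-z^Tu|+C(z^Tu)^2\le Cm\|u\|.$$

Substituting $g'(x;\beta^*+u)=z+w$ in (A.1) gives the identity

$$R(u)=Wu+\mathbb E_n[rz]+\mathbb E_n[\psi(\varepsilon)(w-Hu)]+\mathbb E_n\big[\{\psi(\varepsilon-\Delta)-\psi(\varepsilon)\}w\big].$$

By Cauchy–Schwarz, (C7) and (A.4), the norms of the last three terms are bounded, respectively, by

$$\sup_{\|e\|=1}\big\{\mathbb E_nr^2\;\mathbb E_n(e^Tz)^2\big\}^{1/2},\qquad C\|u\|\,\mathbb E_nm,\qquad C\,\mathbb E_n\big[(|z^Tu|+m\|u\|)m\big],$$

and each of these is at most $C\|u\|\|u\|_B$. This proves (A.3). The last assertion follows from $\|W\|+\kappa\rho=o_p(1)$. □

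**Proof of Theorem 1.** By (C8), $\mu\ge2a\lambda$ for large $n$. Moving $\beta_j^*$ by $u_j$ can then lower its penalty only if $j\in\mathcal A$ and $|u_j|\ge\mu/2$. The decrease is then at most $a\lambda^2\le4a(\lambda/\mu)^2u_j^2$.

Let $\hat u$ maximize the continuous function $Q_n(\beta^*+u)$ over $\|u\|\le\rho$. By (A.1), (C4), (C8) and Lemma A.1,

$$\begin{aligned}0\le\frac{Q_n(\beta^*+\hat u)-Q_n(\beta^*)}n&\le\int_0^1S(t\hat u)^T\hat u\,dt+4a(\lambda/\mu)^2\|\hat u\|^2\\&\le\|\xi\|\|\hat u\|-\big(c/2-o_p(1)\big)\|\hat u\|^2.\end{aligned}$$

Hence $\|\hat u\|=O_p(\delta)=o_p(\rho)$. With probability tending to one, $\hat u$ is interior to the ball, and $\hat\beta=\beta^*+\hat u$ is a local maximizer. □

**Proof of Theorem 2.** Let $\hat u=\hat\beta-\beta^*$, so that $\|\hat u\|=O_p(\delta)$. By (A.1) and Lemma A.1, $\|S(\hat u)\|=O_p(\delta)$ as well. With probability tending to one, both norms are smaller than $\lambda$. At a local maximizer,

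$$|S_j(\hat u)|=P_\lambda'(|\hat\beta_j|)\qquad\text{whenever }\hat\beta_j\ne0.\tag{A.5}$$

If $j\notin\mathcal A$ and $\hat\beta_j\neq0$, the right side equals $\lambda$ and the left side is smaller. This contradiction proves (a).

For $j\in\mathcal A$ we have $|\hat\beta_j|\ge\mu-\lambda>a\lambda$, so (A.5) gives $S_j(\hat u)=0$. With $\hat R=R(\hat u)$, this says that

$$\Xi_{\mathcal A}\hat u_{\mathcal A}=\xi_{\mathcal A}+\hat R_{\mathcal A}.\tag{A.6}$$

Define the linearized error $v$ by $v_{\mathcal A}=\Xi_{\mathcal A}^{-1}\xi_{\mathcal A}$ and $v_{\mathcal A^c}=0$. Then $\|\hat u-v\|\le\|\hat R\|/c$ and $\mathrm E_X[vv^T]\preceq CI/n$. Because $B$ depends only on $X$,

$$\mathrm E_X\|v\|_B^2=\operatorname{tr}\big(B\,\mathrm E_X[vv^T]\big)\le C\kappa^2/n.$$

Therefore

$$\|\hat u\|_B\le\|v\|_B+\kappa\|\hat u-v\|\le O_p(\kappa/\sqrt n)+\kappa\|\hat R\|/c.$$

Inserting this into (A.3) yields

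$$\|\hat R\|\le O_p(\kappa\delta)\big(n^{-1/2}+\|\hat R\|\big).$$

By (A.2), $\kappa\delta=o_p(1)$, so $\|\hat R\|=o_p(n^{-1/2})$. Together with (A.6), this proves (2.3).

Given $X$, the vectors $n^{-1/2}\psi(\varepsilon_i)D_nz_{i\mathcal A}$ are independent and centered. Their covariances sum to $D_n\Omega_{\mathcal A}D_n^T\xrightarrow{p}V$, and the fourth moments of their norms sum to at most $C\|D_n\|^4\kappa^2/n\xrightarrow{p}0$. Apply Lyapunov's theorem conditionally, along subsequences on which both limits hold almost surely. It gives $\sqrt n\,D_n\xi_{\mathcal A}\xrightarrow{d}N(0,V)$, and (2.4) follows. □

**Proof of Corollary 1.** We pass from the true submodel to the full model, as in Kwon and Kim (2012). Theorems 1 and 2, applied to the coordinates in $\mathcal A$, give a local maximizer $\beta^*+\hat u$ of the submodel that satisfies (2.2), (a) and (b).

At $u=\hat u$, the bounds (A.4) also hold with $m$ replaced by $m_0=\|H\hat u\|+M\|\hat u\|$. By (C6), $\mathbb E_nm_0^2=O_p(p^2\delta^2)=o_p(1)$, so $\mathbb E_n\Delta^2=O_p(\delta^2)$. The variance bound used for $W$ gives $\|\mathbb E_n[\psi(\varepsilon)H]\|=O_p(p/\sqrt n)$. Hence, by Cauchy–Schwarz and (C7), the full score

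$$S(\hat u)=\xi+\mathbb E_n\big[\{\psi(\varepsilon-\Delta)-\psi(\varepsilon)\}(z+w)\big]+\mathbb E_n[\psi(\varepsilon)H]\hat u+\mathbb E_n[\psi(\varepsilon)(w-H\hat u)]$$

has norm $O_p(\delta)=o_p(\lambda)$. With probability tending to one, continuity gives $\|S\|<\lambda$ on a ball about $\hat u$ of radius less than $\lambda$. On this ball, setting the coordinates outside $\mathcal A$ to zero changes $Q_n/n$ by at least $\lambda\sum_{j\notin\mathcal A}|u_j|-\lambda\|u_{\mathcal A^c}\|\ge0$. So $\beta^*+\hat u$ is also a local maximizer in the full model. □
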